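# Pfaffian Eigenvalue Statistics of GUE Quantum Geometry and a Crossover at Index $\sqrt D$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectrum of the quantum geometric tensor ranks the directions in parameter space by how strongly they change a quantum state. For an $N\times N$ GUE Hamiltonian with $D$ independent GUE perturbations, Jiang and Zhou found the law of this spectrum for $N=2$ and for the middle level of $N=3$. We give it for every $N$, every $D$ and every level, as an energy integral of an explicit Pfaffian. We then let $N,D\to\infty$ at arbitrary relative rates, for a level conditioned to lie at a fixed bulk energy. The largest eigenvalue keeps a positive fraction of the trace, so the Wishart model of the spectral shape fails in this limit. Near the $k$-th largest eigenvalue, with $1\ll k\ll\min(N,D)$, the local statistics are determined by $\tau=\lim k^2/4D$. They are those of two superposed independent sine processes for $\tau=0$, of one sine process for $\tau=\infty$, and of an explicit Pfaffian process in between.

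## I. INTRODUCTION

The quantum geometric tensor (QGT) records the first-order response of an eigenstate to changes of its parameters [1]. Its real part is a metric and its imaginary part gives the Berry curvature. In a chaotic system the tensor varies strongly from level to level, and the standard model for this variation is a linear family of matrices from the Gaussian unitary ensemble (GUE) [2].

Exact distributions are known when either the matrix size $N$ or the number of parameters $D$ is small. Sierant, Maksymov, Kuś and Zakrzewski solved the case $D=1$ at the band center for all $N$ [3], and Telles de Miranda and Micklitz studied $D=1$ at the spectral edge [4]. Penner, von Oppen, Zaránd and Zirnbauer obtained the characteristic function for $D=2$ at the band center as $N\to\infty$ [5]. Jiang and Zhou allowed arbitrary $D$ and found the eigenvalue density for $N=2$ and for the middle level of $N=3$ [6]. For larger $N$ they proposed an approximation in which the normalized eigenvalues are those of a white Wishart matrix.

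In all these exact solutions the tensor has rank at most two. They therefore do not show how the response is shared among many principal directions, or how neighboring eigenvalues of a large tensor are correlated.

Here we obtain three results. Theorem 1 gives the joint eigenvalue density for all $N$, all $D$ and each level separately. Theorems 2 and 3 concern a level at a fixed bulk energy as $N,D\to\infty$. The first determines the limiting scale and shape of the spectrum. The second determines the limiting local point process and shows that ordinary level repulsion among the QGT eigenvalues builds up at indices of order $\sqrt D$.

The crossover process is the one produced by Dyson's Brownian motion from two superposed spectra. That transition has been studied as a model of symmetry breaking [7,8], and we do not claim it as new. Our contribution is to prove that it governs the QGT, with an explicit parameter. We also derive all its correlation functions.

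Section II sets up the model. Section III contains the exact formula, Sec. IV the scale and shape, and Sec. V the local statistics. Section VI discusses what remains open. The proofs are in Appendices A–D.

## II. MODEL AND SPECTRAL REDUCTION

Let $H=H_0+\sum_{\alpha=1}^Dy^\alpha H_\alpha$, where $H_0,\dots,H_D$ are independent $N\times N$ Hermitian matrices with density proportional to $e^{-N\operatorname{tr}H_\alpha^2/2}$. Let $E_1<\dots<E_N$ be the levels of $H_0$. At $y=0$, the QGT of level $n$ is

$$
G_{\alpha\beta}=\sum_{m\ne n}\frac{\langle n|H_\alpha|m\rangle\langle m|H_\beta|n\rangle}{(E_m-E_n)^2}.\tag{1}
$$

By unitary invariance, the vectors $g_m=\sqrt N(\langle n|H_\alpha|m\rangle)_\alpha$ are independent standard Gaussian vectors in $\mathbb C^D$, independent of $H_0$. Hence

$$
G=\sum_m\frac{g_mg_m^\dagger}{a_m},\qquad a_m=N(E_m-E_n)^2 .\tag{2}
$$

From now on $m$ runs over the $M=N-1$ other levels. Almost surely the $a_m$ are distinct and $G$ has $r=\min(D,M)$ nonzero eigenvalues $\lambda_1>\dots>\lambda_r$. As in [6], the scale is $S=\sum_j\lambda_j$ and the shape variables are $\xi_j=\lambda_j/S$.

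Given $H_0$, the $\lambda_j$ are the nonzero eigenvalues of a correlated complex Wishart matrix. They form a determinantal process on $(0,\infty)$ with kernel

$$
K(u,v)=\oint\frac{dw}{2\pi i}\sum_m\operatorname*{Res}_{z=a_m}\frac{e^{-uz+vw}}{w-z}\,\frac{z^D\phi(w)}{w^D\phi(z)},\qquad \phi(z)=\prod_m(z-a_m),\tag{3}
$$

where $w$ circles the origin. This is due to Baik, Ben Arous and Péché for $D\ge M$ [9], and to Onatski in general [10, Proposition 1].

For large $N$ we specify the level by its energy, as in [3,5]. For $E\in(-2,2)$, let $\mathbb P_E$ be the law under which the chosen level equals $E$ and the others have density proportional to

$$
\prod_{m<m'}(E_m-E_{m'})^2\prod_m(E_m-E)^2e^{-NE_m^2/2}.
$$

We write $\rho(x)=\sqrt{(4-x^2)_+}/2\pi$ and $K_{\sin}(d)=\sin(\pi d)/\pi d$. Convergence of point processes means convergence in law in the vague topology.

## III. EXACT EIGENVALUE DISTRIBUTIONS FOR ARBITRARY $N$ AND $D$

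### A. The Pfaffian formula

For real $\mathcal E$ and $t$, put

$$
\omega(x)=x^{2D+2}e^{-(x+\mathcal E)^2/2}\,t^{\mathbf 1\{x<0\}}.
$$

The variable $t$ counts the levels below the chosen one. Given functions $\chi_1,\dots,\chi_r$ of $a>0$, complete the list by $\chi_{r+j}(a)=a^{j-1}$ for $1\le j\le M-r$. Define the antisymmetric matrix

$$
A_{ij}=\frac12\iint_{\mathbb R^2}\frac{x'-x}{x'+x}\big[\chi_i(x^2)\chi_j(x'^2)-\chi_j(x^2)\chi_i(x'^2)\big]\omega(x)\omega(x')\,dx\,dx'.\tag{4}
$$

The bracket cancels the pole at $x'=-x$. If $M$ is odd, add a last row and column with $A_{i,M+1}=\int\chi_i(x^2)\omega(x)\,dx$. Finally, let

$$
\mathcal P_n[\chi_1,\dots,\chi_r]=\frac{[t^{n-1}]\int_{\mathbb R}e^{-\mathcal E^2/2}\operatorname{Pf}A\;d\mathcal E}{(2\pi)^{N/2}\prod_{j=1}^{N-1}j!\,\prod_{j=1}^r(D-j)!},\tag{5}
$$

where $[t^{n-1}]$ extracts a coefficient.

**Theorem 1.** *For all $N\ge2$, $D\ge1$ and $1\le n\le N$, the ordered nonzero eigenvalues of the QGT of level $n$ have density*

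$$
p_n(\lambda)=\prod_{i<j}(\lambda_i-\lambda_j)\prod_{i=1}^r\lambda_i^{D-r}\;\mathcal P_n\big[e^{-\lambda_1a},\dots,e^{-\lambda_ra}\big].\tag{6}
$$

*For every bounded measurable $\varphi$,*

$$
\mathbb E\prod_{j=1}^r\varphi(\lambda_j)=\mathcal P_n[\chi_1,\dots,\chi_r],\qquad \chi_j(a)=\int_0^\infty\varphi(\lambda)\lambda^{D-j}e^{-a\lambda}\,d\lambda .\tag{7}
$$

The proof is in Appendix A. With $\varphi=\mathbf 1_{(0,u]}+z\mathbf 1_{(u,\infty)}$, Eq. (7) is the generating polynomial of the number of eigenvalues above $u$. It therefore gives the distribution of each $\lambda_j$.

### B. The cases $N=2$ and $N=3$

For $N=2$ the Pfaffian is a single border entry. Two Gaussian integrals give

$$
p_1(\lambda)=\frac{4^D}{B(D,3/2)}\,\lambda^{D-1}(1+4\lambda)^{-D-3/2},
$$

the beta-prime law of [6].

For $N=3$, $n=2$ and $D\ge2$, the Pfaffian is $A_{12}$, and the coefficient of $t$ selects $x,x'$ of opposite signs. Put $x=-\sqrt3\Delta_1$ and $x'=\sqrt3\Delta_3$, and integrate over $\mathcal E$. This gives the integral over adjacent gaps that is expanded in hypergeometric functions in [6], with the same constant.

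## IV. SCALE AND SHAPE FOR LARGE $N$ AND $D$

Let $Y_1,Y_2,\dots$ be the points of the determinantal process with kernel $K_{\sin}(y-y')-K_{\sin}(y)K_{\sin}(y')$, ordered by increasing modulus. This is the sine process seen from one of its points. Set $\lambda_j=0$ for $j>r$.

**Theorem 2.** *Fix $E\in(-2,2)$ and let $N,D\to\infty$ at any relative rate. Under $\mathbb P_E$ the following hold.*

*(a) In law in $\ell^1$,*

$$
\Big(\frac{\lambda_j}{ND\rho(E)^2}\Big)_{j\ge1}\longrightarrow\big(Y_j^{-2}\big)_{j\ge1}.\tag{8}
$$

*In particular, jointly, $S/(ND\rho(E)^2)\to\sum_iY_i^{-2}$ and $\xi_j\to Y_j^{-2}/\sum_iY_i^{-2}$.*

*(b) If $k\to\infty$ and $k/r\to0$, then $k^2\lambda_k/(4ND\rho(E)^2)\to1$ in probability.*

The proof is in Appendix B. The limit of $\xi_1$ is almost surely positive, and the effective rank $1/\sum_j\xi_j^2$ has a finite limit although $r\to\infty$.

In the Wishart shape model of [6], $\xi_1=O(1/r)$ with probability tending to one. The total variation distance between that model and the true shape law under $\mathbb P_E$ therefore tends to one. This is consistent with the growing discrepancy that Jiang and Zhou observed numerically.

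## V. LOCAL EIGENVALUE STATISTICS FOR LARGE $N$ AND $D$

### A. The limiting processes

For $\delta\in[0,1]$, let $\Pi_{0,\delta}$ be the union of two independent sine processes of densities $(1\pm\delta)/2$. Let $\Pi_{\infty,\delta}$ be the sine process of density one. For $0<\tau<\infty$, put

$$
I(d)=\frac1\pi\int_\pi^\infty e^{-\tau q^2}\sin(qd)\,dq,\qquad J(d)=\frac1\pi\int_{\pi\delta}^\pi e^{\tau q^2}\sin(qd)\,dq .
$$

Then $\Pi_{\tau,\delta}$ denotes the process with correlation functions

$$
R_l(\eta_1,\dots,\eta_l)=\operatorname{Pf}\left[\begin{pmatrix}I&K_{\sin}\\-K_{\sin}&-J\end{pmatrix}(\eta_j-\eta_i)\right]_{i,j=1}^l .\tag{9}
$$

### B. The crossover

**Theorem 3.** *Fix $E\in(-2,2)$ and let $N,D\to\infty$. Under $\mathbb P_E$ the following hold.*

*(a) Let $0<x_N\to x\in[0,2+|E|)$, with $x\ne2-|E|$. Put*

$$
\bar\rho=\rho(E+x)+\rho(E-x),\quad \delta=\frac{|\rho(E+x)-\rho(E-x)|}{\bar\rho},\quad k=N\bar\rho x_N,\quad u_0=\frac D{Nx_N^2}.
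$$

*Suppose that $k\to\infty$, $k/D\to0$ and $k^2/4D\to\tau\in[0,\infty]$. Then the points*

$$
\eta_j=\frac k2\Big(\frac{u_0}{\lambda_j}-1\Big),\qquad 1\le j\le r,\tag{10}
$$

*converge to $\Pi_{\tau,\delta}$.*

*(b) Suppose that $D/N\to\nu\in[0,\infty)$. Let $\mu>0$ be such that*

$$
U_\nu(s):=\frac1s+\int_{\mathbb R}\frac{\rho(E+\nu y)}{y^2-s}\,dy=\mu\tag{11}
$$

*has a solution $s_*$ with $\operatorname{Im}s_*>0$. Then the points $\pi^{-1}D\operatorname{Im}s_*\,(D\lambda_j/N-\mu)$ converge to the sine process of density one.*

Part (b) and the case $\tau=\infty$ are proved in Appendix C. The case $\tau<\infty$ is proved in Appendix D.

The main case of (a) is $x=0$. Then $\delta=0$, $u_0=4ND\rho(E)^2/k^2$, and $k$ is any sequence with $1\ll k\ll\min(N,D)$. By Theorem 2(b), $u_0$ is the location of $\lambda_k$ to leading order. The case $x>0$ describes indices of order $N$ when $D\gg N$.

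Part (b) concerns the scale $\lambda\asymp N/D$, and (11) is the Marchenko–Pastur equation [11] for (2). For $\nu=0$ its hypothesis holds exactly when $\mu>\pi^2\rho(E)^2/4$, and then

$$
\frac{\operatorname{Im}s_*}{\pi}=\frac{\rho(E)\sqrt{4\mu-\pi^2\rho(E)^2}}{2\mu^2}.
$$

### C. Onset of level repulsion

The scale $\sqrt D$ has a simple interpretation. Squaring the energy denominators folds the levels above $E$ onto those below $E$, which superposes two nearly independent spectra. The vectors $g_m$ are orthogonal up to a relative error $D^{-1/2}$, while the relative spacing at index $k$ is $2/k$. The two spectra mix when these quantities are comparable.

For $0<\tau<\infty$, Eq. (9) gives the pair correlation

$$
R_2(d)=1-K_{\sin}(d)^2+I(d)J(d)=\Big[\frac{\pi^2}3+\frac{1-e^{-\pi^2\tau(1-\delta^2)}}{4\pi^2\tau^2}\Big]d^2+O(d^4).
$$

For $\tau=0$ one has instead $R_2(0)=(1-\delta^2)/2$. Thus for $1\ll k\ll\min(N,\sqrt D)$, the limiting pair correlation equals $1/2$ at zero distance.

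## VI. CONCLUSION AND DISCUSSION

The two solutions of Jiang and Zhou are the smallest cases of a Pfaffian formula valid for every $N$, $D$ and $n$. For a level at a fixed bulk energy and large $N$ and $D$, a bounded number of directions carries most of the trace. At indices $1\ll k\ll\min(N,D)$, the local statistics pass from two independent sine processes to one as $k$ crosses $\sqrt D$.

We have not treated the lower edge of the QGT spectrum or the point $x=2-|E|$, where one of the folded spectra ends. The limit theorems fix the energy of the level rather than its index. The orthogonal and symplectic classes, where (3) is unavailable, would need a different method for the local statistics.

## APPENDIX A: PROOF OF THE PFAFFIAN FORMULA

We combine the Harish-Chandra–Itzykson–Zuber (HCIZ) integral, Schur's Pfaffian and de Bruijn's integration argument. Borot and Wulkenhaar used the same combination for the Kontsevich model [12].

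### 1. The density at fixed energies

Write $G=X^\dagger X$, where $X$ has rows $g_m^\dagger/\sqrt{a_m}$, and let $\mathsf a=\operatorname{diag}(a_m)$. Relative to a standard complex Gaussian $M\times D$ matrix, $X$ has density $\prod_ma_m^D\,e^{-\operatorname{tr}(\mathsf a-1)XX^\dagger}$.

For the standard matrix, $XX^\dagger$ is unitarily invariant, and its ordered nonzero eigenvalues have density

$$
\frac{\prod_{i<j}(\lambda_i-\lambda_j)^2\prod_i\lambda_i^{|D-M|}e^{-\lambda_i}}{\prod_{j=1}^r(M-j)!\,(D-j)!}.
$$

Take $\chi_j(a)=e^{-\lambda_ja}$ for $j\le r$. By the HCIZ formula with $M-r$ eigenvalues sent to zero, the unitary average of $e^{-\operatorname{tr}\mathsf aXX^\dagger}$ is

$$
\frac{\prod_{j=1}^r(M-j)!\;\det[\chi_j(a_i)]_{i,j=1}^M}{\prod_{i<j\le M}(a_j-a_i)\prod_{i<j\le r}(\lambda_i-\lambda_j)\prod_i\lambda_i^{M-r}}.
$$

Since $|D-M|-(M-r)=D-r$, we obtain

$$
p(\lambda\mid a)=\frac{\prod_{i<j}(\lambda_i-\lambda_j)\prod_i\lambda_i^{D-r}}{\prod_{j=1}^r(D-j)!}\;\frac{\prod_ma_m^D\,\det[\chi_j(a_i)]}{\prod_{i<j}(a_j-a_i)}.\tag{A1}
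$$

### 2. Averaging over the energies

Put $\mathcal E=\sqrt NE_n$. Let $x_1,\dots,x_M$ be the numbers $\sqrt N(E_m-E_n)$ in random order, so that $a_m=x_m^2$. The joint density of $(\mathcal E,x)$ is

$$
\frac{Ne^{-\mathcal E^2/2}}{(2\pi)^{N/2}\prod_{j=1}^Nj!}\prod_{i<j}(x_j-x_i)^2\;[t^{n-1}]\prod_mx_m^2e^{-(x_m+\mathcal E)^2/2}t^{\mathbf 1\{x_m<0\}}.\tag{A2}
$$

In the product of (A1) and (A2), the Vandermonde factors in $x$ combine to give Schur's Pfaffian,

$$
\prod_{i<j}\frac{x_j-x_i}{x_j+x_i}=\operatorname{Pf}\Big[\frac{x_j-x_i}{x_j+x_i}\Big].
$$

For odd $M$, the matrix is bordered antisymmetrically by a last column of ones. We claim that

$$
\int_{\mathbb R^M}\det[\chi_j(x_i^2)]\operatorname{Pf}\Big[\frac{x_j-x_i}{x_j+x_i}\Big]\prod_m\omega(x_m)\,dx=M!\operatorname{Pf}A.\tag{A3}
$$

Let $M$ be even. By antisymmetry, the $(M-1)!!$ terms of the Pfaffian contribute equally. For the pairing $(12)(34)\cdots$, expand the determinant in $2\times2$ minors along the same pairs of rows. Each minor cancels its pole, so all integrals converge absolutely. The result for this pairing is

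$$
\sum_{\sigma\in\mathfrak S_M}\operatorname{sgn}\sigma\prod_lA_{\sigma(2l-1),\sigma(2l)}=2^{M/2}(M/2)!\operatorname{Pf}A .
$$

This proves (A3) for even $M$. For odd $M$, the unpaired variable produces the border of $A$, and the factor is $M!!\,2^{(M-1)/2}((M-1)/2)!=M!$.

Equations (A1)–(A3) give (6).

For (7), the product of $\lambda$-factors in (A1) equals $\det[\lambda_i^{D-j}]_{i,j=1}^r$. Integrate (A1) against $\prod_j\varphi(\lambda_j)$ over the ordered region. Andréief's identity replaces the first $r$ columns of $[\chi_j(a_i)]$ by the functions in (7). For these functions, $a^{D+1}\chi_j(a)$ and its derivative are bounded by a polynomial on $(0,\infty)$, so (A3) applies again. ∎

## APPENDIX B: THE GUE SPECTRUM SEEN FROM A BULK LEVEL

Below, $c$ and $C$ are positive constants that may change from line to line.

### 1. Standard input

Let $\psi_j$ be the orthonormal Hermite functions for the weight $e^{-Nx^2/2}$. The GUE kernel is

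$$
\mathcal K_N(x,y)=\frac{\psi_N(x)\psi_{N-1}(y)-\psi_{N-1}(x)\psi_N(y)}{x-y}.\tag{B1}
$$

Under $\mathbb P_E$, the other levels are determinantal with the projection kernel

$$
\mathcal K_N^E(x,y)=\mathcal K_N(x,y)-\frac{\mathcal K_N(x,E)\mathcal K_N(E,y)}{\mathcal K_N(E,E)}.
$$

We use three known facts. The first two are classical Hermite asymptotics (see, e.g., [13]), and the third is from [14].

- **(G1)** $\mathcal K_N(x,x)\le CN$ on $\mathbb R$. The functions $\psi_N,\psi_{N-1}$ are uniformly bounded outside any fixed neighborhood of $\pm2$.
- **(G2)** If $w_N\to w\in\mathbb R\setminus\{\pm2\}$, then $N^{-1}\mathcal K_N(w_N+p/N,w_N+q/N)\to\rho(w)K_{\sin}(\rho(w)(p-q))$, locally uniformly in $p,q$.
- **(G3)** $\sup_x\big|\int_{-\infty}^x(\mathcal K_N(y,y)-N\rho(y))\,dy\big|\le C$.

### 2. Proof of Theorem 2

Order the points $Y_m^N=N\rho(E)(E_m-E)$ by increasing modulus, and put $\sigma_m=(Y_m^N)^{-2}$. Then

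$$
\frac G{ND\rho(E)^2}=\frac1D\sum_m\sigma_mg_mg_m^\dagger=G_{\le l}+G_{>l},
$$

where the sum is split after $l$ terms.

By (G2), the process $\{Y_m^N\}$ converges to $\{Y_m\}$. By (G1),

$$
\mathbb E\sum_{|Y_m^N|>T}\sigma_m\le C/T.\tag{B2}
$$

Hence $(\sigma_m)\to(Y_m^{-2})$ in law in $\ell^1$.

If $l/D\to0$, the Gram matrix $[g_i^\dagger g_j/D]_{i,j\le l}$ tends to the identity in norm, in probability [15]. The nonzero eigenvalues of $G_{\le l}$ are then $(1+o(1))\sigma_j$, uniformly in $j\le l$.

Adding the positive semidefinite matrix $G_{>l}$ does not decrease any eigenvalue. It therefore moves the ordered spectrum by exactly $\operatorname{tr}G_{>l}$ in $\ell^1$. The conditional mean of this trace is $\sum_{m>l}\sigma_m$. Letting $N,D\to\infty$ and then $l\to\infty$ proves (a).

For (b), choose $k\ll l\ll r$. For $1\ll T\ll N$, the number of points $Y_m^N$ in $[-T,T]$ has mean $(2+o(1))T$ and variance at most its mean. Thus $k^2\sigma_k\to4$ and $l^2\sigma_l\to4$ in probability. By (B2), $\sum_{m>l}\sigma_m=O_P(1/l)$. Chevet's inequality [15] now gives

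$$
\|G_{>l}\|=O_P\Big(\sigma_l+\frac1D\sum_{m>l}\sigma_m\Big)=O_P(l^{-2})=o_P(k^{-2}).
$$

Weyl's inequality completes the proof. ∎

### 3. A resolvent estimate

Let $W_{\rm sc}(w)=\int\rho(x)(x-w)^{-1}dx$.

**Lemma 1.** *If $w\notin\mathbb R$ and $|w\pm2|\ge\kappa>0$, then*

$$
\Big\|\sum_m\frac1{E_m-w}-NW_{\rm sc}(w)\Big\|_{L^2(\mathbb P_E)}\le\frac{C_\kappa}{|\operatorname{Im}w|}.
$$

*Proof.* Put $\varphi(x)=1/(x-w)$. The difference $\mathcal K_N-\mathcal K_N^E$ is a rank-one projection. By (G3), the error in the mean is therefore at most $C\|\varphi'\|_1+\|\varphi\|_\infty\le C/|\operatorname{Im}w|$.

The variance is $\frac12\|[\varphi,\mathcal K_N^E]\|_{\rm HS}^2$. Since $\varphi(x)-\varphi(y)=(y-x)\varphi(x)\varphi(y)$, Eq. (B1) gives

$$
\|[\varphi,\mathcal K_N^E]\|_{\rm HS}\le2\|\varphi\psi_N\|_2\|\varphi\psi_{N-1}\|_2+2\|\varphi\|_\infty .
$$

Within $\kappa/2$ of $\pm2$, use $|\varphi|^2\le2/(\kappa|\operatorname{Im}w|)$ and $\|\psi_j\|_2=1$. Elsewhere use (G1). This gives $\|\varphi\psi_j\|_2^2\le C_\kappa/|\operatorname{Im}w|$ for $j=N-1,N$. ∎

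Suppose that $\operatorname{Im}\zeta>0$ and that $E\pm\zeta$ stay away from $\{-2,2\}$. Partial fractions and Lemma 1 give

$$
2\zeta\sum_m\frac1{a_m-N\zeta^2}=W_{\rm sc}(E+\zeta)-W_{\rm sc}(E-\zeta)+O_{L^2}\Big(\frac1{N\operatorname{Im}\zeta}\Big).\tag{B3}
$$

In the setting of Theorem 3(a), we use the notation

$$
\varepsilon=\frac2k,\quad z_0=Nx_N^2=\frac D{u_0},\quad \tau_N=\frac1{D\varepsilon^2},\quad a_m=z_0(1+\varepsilon y_m),\quad W_N(s)=\sum_m\frac1{y_m-s}.
$$

Thus $\tau_N\to\tau$ and $y_m>-1/\varepsilon$. Define the real number $\beta$ by

$$
\bar\rho\,(\beta+i\pi)=W_{\rm sc}(E+x+i0)-W_{\rm sc}(E-x-i0).
$$

Take $\zeta=x_N\sqrt{1+\varepsilon s}$ in (B3). Whenever $\operatorname{Im}s>0$ and $\varepsilon s\to0$, we have $N\operatorname{Im}\zeta\asymp\operatorname{Im}s$, and hence

$$
\|W_N(s)-\beta-i\pi\|_{L^2}\le\frac C{\operatorname{Im}s}+o(1).\tag{B4}
$$

## APPENDIX C: THE SINE REGIME

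### 1. A saddle-point estimate

We apply steepest descent to (3), in the spirit of [16,17], along a curve of the type introduced by Biane [18]. We include the estimate because the $a_m$ span many scales and $k^2/D$ may diverge arbitrarily slowly. Put

$$
U(z)=\frac Dz+\sum_m\frac1{a_m-z}.
$$

**Lemma 2.** *Fix $\kappa,B>0$. Suppose that $u>0$ and $z_*=Re^{i\theta}$ satisfy*

$$
U(z_*)=u,\qquad 0<\theta\le\pi-\kappa,\qquad -\operatorname{Re}[z_*^2U'(z_*)]\ge\kappa uR .
$$

*Put $h=\operatorname{Im}z_*$ and $L=uR\theta^2$. If $L\ge C$, $v>0$ and $h|v-u|\le B$, then*

$$
\Big|e^{-(v-u)\operatorname{Re}z_*}K(u,v)-\frac{\sin h(v-u)}{\pi(v-u)}\Big|\le\frac{Ch}{\sqrt L}.
$$

*The constant $C$ depends only on $\kappa$ and $B$.*

*Proof.* Note that $h\asymp R\theta$. Let

$$
f(z)=-uz+D\log z-\log\phi(z),\qquad V(z)=\sum_m\frac{a_m}{|a_m-z|^2}.
$$

Then

$$
f'=U-u,\qquad\operatorname{Im}(zf')=(V-u)\operatorname{Im}z,\qquad|(zf')'|\le u+V .
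$$

In particular $V(z_*)=u$. The set $\Omega=\{V>u\}$ is bounded and contains every $a_m$. We integrate $z$ over $\partial\Omega$ and $w$ over the circle $|w|=R$.

*Step 1: length of $\partial\Omega$.* We can write $\Omega=\{x+iy:|y|<\Upsilon(x)\}$. Here $\Upsilon$ is continuous, and smooth on the finitely many intervals where it is positive.

The function $V$ is convex in the coordinates $(x,x^2+y^2)$, so $x^2+\Upsilon^2$ is convex. Thus $1+\Upsilon'^2+\Upsilon\Upsilon''\ge0$, and $P=\Upsilon'/\sqrt{1+\Upsilon'^2}$ satisfies $\Upsilon P'\ge-1$.

For $0\le y_1<y_2$, put $g=\min((\Upsilon-y_1)_+,y_2-y_1)$. Since $0\le g\le\Upsilon$,

$$
(gP)'\ge\mathbf 1_{\{y_1<\Upsilon<y_2\}}\sqrt{1+\Upsilon'^2}-2 .
$$

Integrate, noting that $gP$ vanishes where $\Upsilon$ does. It follows that the length of $\partial\Omega$ in any open axis-parallel rectangle of the upper half-plane is at most the perimeter of that rectangle.

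*Step 2: behavior near the saddle.* Let $F(\sigma)=f(z_*e^{\theta\sigma})-f(z_*)$. On $|z-z_*|\le h/2$ we have $V\le4u$, so $F''=O(L)$ on a fixed disk. Also $F'(0)=0$ and $\operatorname{Re}F''(0)\le-\kappa L$. Cauchy's estimate gives a constant $c_0>0$ such that

$$
\operatorname{Re}F''(\sigma)\le-\kappa L/2\qquad(|\sigma|\le c_0).\tag{C1}
$$

Near $z_*$, the curve $\partial\Omega$ is $\{\operatorname{Im}F'=0\}$. It is therefore a graph of bounded slope over a fixed interval $|\operatorname{Re}\sigma|\le c_1$.

*Step 3: decay along the contours.* On each circle centered at $0$, $\operatorname{Re}f$ is a strictly convex function of $\operatorname{Re}z$, with derivative $V-u$. So $\partial\Omega$ meets the circle in at most one conjugate pair, and $\operatorname{Re}f$ attains its minimum on the circle there.

By the three-circles theorem for $e^{-f}$, this minimum is concave in $\log|z|$. For $|z|=Re^{\theta p}$ and $|p|\le c_0$, it is at most $\operatorname{Re}f(z_*)-cLp^2$ by (C1). Hence, for all real $p$,

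$$
\operatorname{Re}(f(z)-f(z_*))\le-cL\min(p^2,|p|)\qquad(z\in\partial\Omega,\ |z|=Re^{\theta p}).\tag{C2}
$$

For $w=z_*e^{i\theta q}$ on the upper half circle, put $d=|\operatorname{Re}(w-z_*)|/(R\theta^2)$. Then $d\ge c|q|$ everywhere, and $d\le C|q|$ for $|q|\le c_0$. Convexity and (C1) give $\operatorname{Re}(f(w)-f(z_*))\ge cL\min(d^2,d)$. Since $|(v-u)\operatorname{Re}(w-z_*)|\le Cd$, for large $L$ we get

$$
\big|e^{f(z_*)-f(w)+(v-u)(w-z_*)}\big|\le Ce^{-cL\min(q^2,|q|)}.\tag{C3}
$$

*Step 4: location of $\partial\Omega$.* We claim that on its upper half

$$
|z-z_*|\le C\big(h+\big||z|-R\big|\big).\tag{C4}
$$

This is clear if $\arg z\le(1+c_0)\theta$. Otherwise put $z'=Rz/|z|$. By (C1), $\operatorname{Im}F'(ic_0)\le-cL$, and therefore

$$
V(z')\le V(z_*e^{ic_0\theta})\le(1-c)u .
$$

Also $|a_m-z'|\ge R\sin(\tfrac12\arg z)$ for every $m$. The equality $V(z)=u$ thus forces $|z-z'|\ge cR\arg z$, which gives (C4). By Step 1, the part of $\partial\Omega$ with $|p|\le j$ has length at most $Che^{Cj}$.

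*Step 5: the integral.* The circle $|w|=R$ lies in $\Omega$ along the arc from $\bar z_*$ to $z_*$ through $R$. Accounting for the pole at $z=w$, Eq. (3) becomes

$$
K(u,v)=\int_{\bar z_*}^{z_*}e^{(v-u)w}\frac{dw}{2\pi i}+\oint_{|w|=R}\oint_{\partial\Omega}\frac{e^{f(z)-f(w)+(v-u)w}}{w-z}\frac{dz\,dw}{(2\pi i)^2}.
$$

After multiplication by $e^{-(v-u)\operatorname{Re}z_*}$, the first term is the stated sine kernel. By reflection, it suffices to bound the absolute value of the second integrand for $z,w$ in the upper half-plane.

For $|p|\le c_1$, Step 2 gives $|w-z|\ge ch(|p|+|q|)$ and $|dz||dw|\le Ch^2\,dp\,dq$. By (C2) and (C3), this part contributes $O(h/\sqrt L)$. For $|p|>c_1$ we have $|w-z|\ge ch$, and the length bound of Step 4 gives a contribution $O(he^{-cL})$. ∎

### 2. Proof of Theorem 3(a) for $\tau=\infty$

Put $z=z_0(1+\varepsilon\tau_N\sigma)$ with $\operatorname{Im}\sigma>0$, and note that $\varepsilon\tau_N=k/2D\to0$. By (B4), in probability,

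$$
\varepsilon z_0\,(U(z)-u_0)=-\frac\sigma{1+\varepsilon\tau_N\sigma}+W_N(\tau_N\sigma)\longrightarrow-\sigma+\beta+i\pi .
$$

Since $\operatorname{Im}W_N>0$, Montel's theorem applies. Every subsequence has a further subsequence along which the convergence is almost surely locally uniform.

Let $u=u_0/(1+\varepsilon\eta)$ with $\eta$ bounded. Then $\varepsilon z_0(u-u_0)=O(1/\tau_N)$. Hurwitz's theorem gives a solution $z_*(u)$ of $U=u$ whose coordinate $\sigma$ tends to $\beta+i\pi$, uniformly in $\eta$. At this solution,

$$
h\sim\frac\pi{\varepsilon u_0},\qquad uR\sim D,\qquad z_*^2U'(z_*)\sim-D,\qquad L\sim\pi^2\tau_N,\qquad z_*(u)-z_*(u_0)=o(h).
$$

Apply Lemma 2 and conjugate the kernel by $e^{u\operatorname{Re}z_*(u_0)}$. In the variable $\eta$, the kernel tends locally uniformly to $K_{\sin}(\eta-\eta')$. Hence the conditional Laplace functionals converge, and so do their means. ∎

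### 3. Proof of Theorem 3(b)

Taking $\zeta=(D/N)\sqrt s$ in (B3) gives $(D/N)\,U(D^2s/N)\to U_\nu(s)$ in probability. As above, we may pass to almost sure, locally uniform convergence.

Put $b(y)=s_*/(y^2-s_*)$. The equation $\operatorname{Im}U_\nu(s_*)=0$ says that $\int|b|^2\rho(E+\nu y)\,dy=1$. Therefore

$$
-\operatorname{Re}[s_*^2U_\nu'(s_*)]=2\int(\operatorname{Im}b)^2\rho(E+\nu y)\,dy>0 .
$$

For $Du/N=\mu+O(1/D)$, Hurwitz's theorem gives $z_*(u)=(D^2/N)(s_*+o(1))$. Lemma 2 applies with $L\asymp D$, and we conclude as before. ∎

## APPENDIX D: THE CROSSOVER REGIME

We now prove Theorem 3(a) for $\tau<\infty$, in the notation of Appendix B.3.

### 1. The folded spectrum

For a sine process of density one, let

$$
Z(s)=\lim_{T\to\infty}\prod_{|y|<T}(1-s/y).
$$

The function $e^{i\pi s}Z(s)$ is the entire function $\xi_\infty$ of [19]. Almost surely the counting function of the process is $y+O(1+|y|^{1/2})$. Hence $-Z'/Z\to i\pi$ at infinity in closed subsectors of the upper half-plane.

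Take independent copies $Z_\pm$ and put

$$
\alpha_\pm=\frac{\rho(E\pm x)}{\bar\rho},\qquad\Phi(s)=e^{-\beta s}Z_+(\alpha_+s)Z_-(\alpha_-s),\qquad\Phi_N(s)=\prod_m\Big(1-\frac s{y_m}\Big).
$$

The zero set $\mathcal Y$ of $\Phi$ has law $\Pi_{0,\delta}$, and the zeros are almost surely simple. The function $W=-\Phi'/\Phi$ satisfies $W(iT)\to\beta+i\pi$ as $T\to\infty$.

The next lemma follows the approach of Aizenman and Warzel to random Herglotz functions [20].

**Lemma 3.** *There is a coupling under which $\Phi_N\to\Phi$ locally uniformly, almost surely.*

*Proof.* A bounded window in $y$ corresponds to two energy windows at $E\pm x_N$, each of width $O(1/N)$. By (G2), the rescaled kernels in these windows tend to sine kernels of densities $\alpha_\pm$. By (B1) and (G1), the rescaled kernel between the windows is $O(1/k)$, and the rank-one correction in $\mathcal K_N^E$ is $O(1/k^2)$. Hence $\{y_m\}$ converges to $\mathcal Y$.

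Next, we have

$$
W_N(s)-W_N(s')=\sum_m\frac{s-s'}{(y_m-s)(y_m-s')},\qquad\sum_{|y_m|>T}\frac1{y_m^2}\le\frac{2\operatorname{Im}W_N(iT)}T.\tag{D1}
$$

By (B4) and (D1), for each fixed $T$ the pair $(\{y_m\},W_N(i)-W_N(iT))$ converges in law to $(\mathcal Y,W(i)-W(iT))$. Letting $T\to\infty$ and using (B4) again gives $(\{y_m\},W_N(i))\to(\mathcal Y,W(i))$. By Skorokhod's theorem, we may take this convergence to be almost sure.

The imaginary parts give $\sum_m(1+y_m^2)^{-1}\to\sum_{y\in\mathcal Y}(1+y^2)^{-1}$, so the tails of these sums are uniformly small. We can therefore pass to the limit in

$$
\Phi_N(s)=e^{-s\operatorname{Re}W_N(i)}\prod_m\Big(1-\frac s{y_m}\Big)e^{sy_m/(1+y_m^2)},
$$

whose distant factors are $1+O(y_m^{-2})$. ∎

Fix a realization of this coupling. For every large $T$, and all $N$ large depending on $T$, we claim that

$$
|W_N(s)|\le\frac CT\min\Big(|s|,\frac1\varepsilon\Big)\quad\text{if }|s|\ge T\text{ and }\operatorname{dist}\big(s,[-1/\varepsilon,\infty)\big)\ge\frac{|s|}{100},\tag{D2}
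$$

with $C$ independent of $T$. For such $s$ we have $|y_m-s|\ge c(|y_m|+|s|)$. Taking $s'=iT$ in (D1) gives

$$
|W_N(s)|\le|W_N(iT)|+C|s|\,\frac{\operatorname{Im}W_N(iT)}T\le\frac{C|s|}T,
$$

because $W_N(iT)\to W(iT)$, which is bounded for large $T$. If $|s|\ge2/\varepsilon$, then also

$$
|W_N(s)|\le C\sum_m\frac1{y_m+2/\varepsilon}=CW_N(-2/\varepsilon).
$$

The previous bound applies at $-2/\varepsilon$, and this proves (D2).

### 2. The limit at fixed energies

Let $u=u_0/(1+\varepsilon\eta)$ and $v=u_0/(1+\varepsilon\eta')$, with $|\eta|,|\eta'|\le B$. Put $\Lambda(p)=(pe^{1-p})^D$, and define $t_\vartheta$ by $1+\varepsilon t_\vartheta=(1+\varepsilon\eta')e^{i\vartheta}$.

Take $w=(D/v)e^{i\vartheta}$ in (3). After multiplication by $|du/d\eta|$ and by the conjugating factor $(u/v)^{D-1}$, the kernel of the points (10) is

$$
\widetilde K_N(\eta,\eta')=\mathcal T^N_{\eta'}\sum_m\operatorname*{Res}_{s=y_m}\frac{\Psi_N(\eta,s)\,\Phi_N(t)}{(t-s)\,\Phi_N(s)}.\tag{D3}
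$$

Here $\mathcal T^N_{\eta'}$ acts on $t$, and

$$
\Psi_N(\eta,s)=\sqrt{\frac D{2\pi}}\,\frac\varepsilon{1+\varepsilon\eta}\,\Lambda\Big(\frac{1+\varepsilon s}{1+\varepsilon\eta}\Big),\qquad
\mathcal T^N_{\eta'}F=\sqrt{\frac D{2\pi}}\int_{-\pi}^\pi\frac{F(t_\vartheta)\,e^{i\vartheta}}{\Lambda(e^{i\vartheta})}\,d\vartheta .
$$

Substitute $\vartheta=q/\sqrt D$. The weight in $\mathcal T^N_{\eta'}$ is bounded by $e^{-cq^2}$ and tends to the standard Gaussian density. Moreover, $|t_\vartheta|\le C(1+|q|)$ and $t_\vartheta\to\eta'+i\sqrt\tau q$. The limiting operator is

$$
\mathcal T_{\eta'}F=\int_{\mathbb R}F(\eta'+i\sqrt\tau q)\,\frac{e^{-q^2/2}}{\sqrt{2\pi}}\,dq .
$$

Choose $b>2B+1$ with $\pm b\notin\mathcal Y$. Write the residues with $|y_m|>b$ as integrals over two contours.

- $\Gamma_+$ consists of the rays from $b$ in the directions $1\pm i/10$.
- $\Gamma_-$ consists of the segments from $-b$ in the directions $-1\pm i/10$ up to $\operatorname{Re}s=-1/\varepsilon$, joined by a left semicircle centered at $-1/\varepsilon$.

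On and inside these contours, $|1+\varepsilon s|\ge1+\varepsilon b$ and $|1+\varepsilon s|\le1-\varepsilon b$, respectively. So $t_\vartheta$ lies outside both, at distance at least one.

On the straight parts, $p=(1+\varepsilon s)/(1+\varepsilon\eta)$ satisfies $\operatorname{Re}p\ge0$ and $|\operatorname{Im}p|\le|\operatorname{Re}p-1|/10$. On the semicircle, $|p|\le1/10$. On this set

$$
\log|pe^{1-p}|\le-c\min(|p-1|^2,|p-1|),
$$

as one checks using $e^{2d}\ge(1+d)^2+d^2/8$ for $d\ge-1$. With $\langle s\rangle=|s|\min(|s|,1/\varepsilon)$, it follows that

$$
|\Psi_N(\eta,s)|\le C\tau_N^{-1/2}e^{-c\langle s\rangle/\tau_N}\qquad(s\in\Gamma_\pm).\tag{D4}
$$

Outside a fixed disk, both $\Gamma_\pm$ and the $t$-circle satisfy the distance condition in (D2). Integrate $W_N=-\Phi_N'/\Phi_N$ along them, and use Lemma 3 inside the disk. For every $\gamma>0$ and all large $N$, this gives

$$
|\Phi_N(s)|^{-1}\le C_\gamma e^{\gamma\langle s\rangle}\quad(s\in\Gamma_\pm),\qquad|\Phi_N(t_\vartheta)|\le C_\gamma e^{\gamma q^2}.\tag{D5}
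$$

Since $\tau_N$ is bounded, (D4) and (D5) with small $\gamma$ justify dominated convergence in (D3), uniformly in $\eta,\eta'$.

*The case $\tau=0$.* By (D4) the contour integrals tend to zero. Thus, uniformly on the window,

$$
\widetilde K_N(\eta,\eta')=\sum_{|y_m|<b}\Psi_N(\eta,y_m)\big(\ell_y(\eta')+o(1)\big)+o(1),\qquad\ell_y(t)=\frac{\Phi(t)}{(t-y)\Phi'(y)},
$$

where $y\in\mathcal Y$ is the limit of $y_m$. The positive measure $\Psi_N(\eta,y_m)\,d\eta$ tends vaguely to the unit mass at $y$. Also $\ell_y(y')=\mathbf 1_{\{y=y'\}}$ on $\mathcal Y$.

Let $\varphi$ be continuous and supported in $(-B,B)$, with values in $(-1,0]$. The Fredholm series of $\mathbb E[\prod_j(1+\varphi(\eta_j))\mid H_0]$ converges term by term to $\prod_{y\in\mathcal Y}(1+\varphi(y))$. Hadamard's inequality dominates the series, since $\int_{-B}^B\sup_{\eta'}|\widetilde K_N|\,d\eta$ is bounded. Taking expectations proves convergence to $\Pi_{0,\delta}$.

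*The case $0<\tau<\infty$.* Now $\Psi_N(\eta,s)\to p_\tau(s-\eta)$, where $p_\tau(s)=e^{-s^2/2\tau}/\sqrt{2\pi\tau}$. Hence $\widetilde K_N$ converges locally uniformly.

Subtract $p_\tau(s-\eta)/(t-s)$ from the limiting integrand. This changes neither the residues at $\mathcal Y$ nor the wedge integrals, and it removes the pole at $s=t$. We may then merge all contributions into the counterclockwise contour $\Gamma=\{|\operatorname{Im}s|=1+|\operatorname{Re}s|/10\}$. The deformation is allowed because $\Phi^{\pm1}$ grows at most exponentially in sectors away from the real axis. The limit is

$$
K_\infty(\eta,\eta')=\mathcal S_\eta\mathcal T_{\eta'}Q,\qquad Q(s,t)=\frac{\Phi(t)/\Phi(s)-1}{t-s},\qquad\mathcal S_\eta F=\int_\Gamma p_\tau(s-\eta)F(s)\frac{ds}{2\pi i}.
$$

This is the form of Katori and Tanemura's kernel for Dyson's model started from an infinite configuration [21].

The points (10) therefore converge to a mixture of determinantal processes, with correlation functions $R_l=\mathbb E\det[K_\infty(\eta_i,\eta_j)]$. It remains to evaluate this average.

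### 3. Averaging over the energies

The operator $\mathcal S_\eta$ annihilates entire functions of exponential type. Completing the squares in $\mathcal S$ and $\mathcal T$ then shows that the factor $e^{-\beta s}$ in $\Phi$ only conjugates $K_\infty$ by $e^{\beta\eta}$ and translates its arguments by $\beta\tau$. Since (9) is translation invariant, we may take $\beta=0$.

We use two published identities. The first is the ratio formula of Chhaibi, Najnudel and Nikeghbali [19, Theorem 1.13], which builds on [22]. For distinct nonreal $s_i,t_j$, with $\sigma_i=\operatorname{sgn}\operatorname{Im}s_i$ and $\alpha\ge0$, it reads

$$
\det\Big[\frac1{t_j-s_i}\Big]\;\mathbb E\prod_{j=1}^l\frac{Z(\alpha t_j)}{Z(\alpha s_j)}=\det\Big[\frac{e^{i\pi\alpha\sigma_i(s_i-t_j)}}{t_j-s_i}\Big].\tag{D6}
$$

The second is Okada's identity [23]. Order the variables as $s_1,t_1,\dots,s_l,t_l$, and attach two vectors $\mathbf e_\pm(z)\in\mathbb C^2$ to each variable $z$. With $\mathbf a\wedge\mathbf b=a_1b_2-a_2b_1$, put

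$$
\mathcal A(z,z')=\frac{(\mathbf e_+(z)\wedge\mathbf e_+(z'))\,(\mathbf e_-(z)\wedge\mathbf e_-(z'))}{z'-z},
$$

with zero diagonal. Then

$$
\det\Big[\frac1{t_j-s_i}\Big]\operatorname{Pf}\mathcal A=\prod_\pm\det\Big[\frac{\mathbf e_\pm(s_i)\wedge\mathbf e_\pm(t_j)}{t_j-s_i}\Big].\tag{D7}
$$

For vectors with first component one, this is the combination of Okada's two formulas with Cauchy's determinant. The general case follows by homogeneity and continuity.

We first justify taking the expectation inside $\mathcal S$ and $\mathcal T$. The quotient of the two determinants in (D6) extends holomorphically to all $t_j$ and all nonreal $s_i$. For $|\operatorname{Im}s_i|\ge1$ it is at most $Ce^{C\sum_i(|s_i|+|t_i|)}$. This is immediate when the variables are separated, and follows in general from Cauchy's formula on small circles that keep them separated.

Apply this bound to conjugate pairs of variables, and let the pairs merge. By Fatou's lemma, every moment of $|\Phi(t)/\Phi(s)|$ grows at most exponentially in $|s|+|t|$ for $s\in\Gamma$. Cauchy's formula in $t$ gives the same bound for $Q$. The Gaussian weights therefore allow Fubini's theorem:

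$$
R_l=\prod_{i=1}^l\mathcal S_{\eta_i}\mathcal T_{\eta_i}\;\mathbb E\det[Q(s_i,t_j)].\tag{D8}
$$

Now choose

$$
\mathbf e_\pm(t)=\big(e^{-i\pi\alpha_\pm t},\,e^{i\pi\alpha_\pm t}\big),\qquad
\mathbf e_\pm(s)=\begin{cases}(0,\,-e^{i\pi\alpha_\pm s}),&\operatorname{Im}s>0,\\(e^{-i\pi\alpha_\pm s},\,0),&\operatorname{Im}s<0.\end{cases}
$$

Then $\mathbf e_\pm(s)\wedge\mathbf e_\pm(t)=e^{i\pi\alpha_\pm\sigma(s-t)}$, where $\sigma=\operatorname{sgn}\operatorname{Im}s$. By the independence of $Z_\pm$, Eqs. (D6) and (D7) give

$$
\mathbb E\det\Big[\frac{\Phi(t_j)}{\Phi(s_i)(t_j-s_i)}\Big]=\operatorname{Pf}\mathcal A .
$$

The same identity holds for every minor and the corresponding sub-Pfaffian.

Let $\mathcal C$ be the antisymmetric matrix with $\mathcal C(s,t)=1/(t-s)$ and vanishing $ss$ and $tt$ entries. Expanding both sides in minors of $[1/(t_j-s_i)]$ gives

$$
\mathbb E\det[Q(s_i,t_j)]=\operatorname{Pf}(\mathcal A-\mathcal C).\tag{D9}
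$$

Since $\alpha_++\alpha_-=1$ and $|\alpha_+-\alpha_-|=\delta$, the entries are

$$
\begin{aligned}
(\mathcal A-\mathcal C)(s,t)&=-i\sigma\int_0^\pi e^{i\sigma q(s-t)}\,dq,\\
\mathcal A(t,t')&=-2\int_{\pi\delta}^\pi\sin q(t'-t)\,dq,\\
\mathcal A(s,s')&=\mathbf 1_{\{\sigma'=-\sigma\}}\;i\sigma\int_\pi^\infty e^{i\sigma q(s-s')}\,dq .
\end{aligned}
$$

Each variable occurs once in each term of the Pfaffian, so the operators in (D8) act entry by entry. We have $\mathcal T_\eta e^{iqt}=e^{iq\eta+\tau q^2/2}$. The half of $\Gamma$ with sign $\sigma$ contributes $-\frac\sigma{2\pi i}e^{iq\eta-\tau q^2/2}$ to $\mathcal S_\eta e^{iqs}$. With $d=\eta'-\eta$, we find

$$
\mathcal S_\eta\mathcal T_{\eta'}(\mathcal A-\mathcal C)=K_{\sin}(d),\qquad\mathcal T_\eta\mathcal T_{\eta'}\mathcal A=-2\pi J(d),\qquad\mathcal S_\eta\mathcal S_{\eta'}\mathcal A=\frac{I(d)}{2\pi}.
$$

Every term of the Pfaffian has equally many $ss$ and $tt$ factors, so the factors $2\pi$ cancel. This gives (9).

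The entries in (9) are bounded, so Hadamard's inequality gives $R_l\le C^ll^{l/2}$. These correlation functions therefore determine the limiting process, which completes the proof of Theorem 3. ∎
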